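# Cuts and Comparisons: On the Lasserre hierarchy for the linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman described an ordering by a sequence of cuts and showed that the resulting semidefinite relaxation has integrality gap at most 1.64 on random directed graphs with edge probability $d/n$, where $d\to\infty$. We ask how far this can be improved using the Lasserre hierarchy in the usual variables, which compare pairs of vertices. For $d\to\infty$ and $d\le n/2$, the following hold with high probability. The first level has gap $1+\Theta(d^{-1/4})$. Every fixed level $k$ has gap at least $1+\Omega(d^{-1/2+1/(4k)})$, and the order $1/k$ in the exponent is correct when $d=n^{\Omega(1)}$. The hierarchy needs $\Omega(\log d/\log\log d)$ levels to match Newman's relaxation with a balance constraint on every cut. On Paley tournaments, every fixed level has polynomially larger additive error than her original relaxation.

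## 1 Introduction

In the linear ordering problem, we are given a directed graph and must order its vertices so that as many edges as possible point forward. A random ordering achieves half of the edges on average. Even when no ordering does much better, it may be difficult for a relaxation to certify this. Newman and Vempala showed that several standard linear programs have integrality gap tending to 2 on random graphs of average degree about $2^{\sqrt{\log n}}$ [NV01]. Newman then introduced a semidefinite relaxation with one cut for each position, and bounded its gap by 1.64 on random graphs with edge probability $d/n$, for $d\to\infty$ [New04].

Much has since been learned about the worst case. The advantage over a random ordering can be approximated within a factor $O(\log n)$ [CMM07]. Gaps tending to 2 are known for a semidefinite relaxation with position variables [GHM+11] and for Sherali–Adams relaxations [KPPS15]. For random instances, recent work gives refutation algorithms for general ordering constraints [Yu26, ACLM26]. In a closely related random model, the bound of [Yu26] certifies that at most a $\frac12+O(\log^{3/2}n/\sqrt d)$ fraction of the edges can point forward.

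The standard way to strengthen the linear program is the Lasserre, or sum-of-squares, hierarchy [Las01]. Its variables record which of two vertices comes first. Its first level is the basic semidefinite relaxation used in computational work on ordering problems [BWZ10, HR13]. We know of no earlier analysis of its gap on random directed graphs.

In this paper, we first prove upper bounds. Throughout, $d\to\infty$, $d\le n/2$, and statements about random graphs hold with high probability. The first level replaces 1.64 by $1+O(d^{-1/4})$, and level $k$ has gap $1+O(kn^{1/(2k)}/\sqrt d)$. For comparison, a routine spectral argument bounds the gap of Newman's relaxation by $1+O(\log n/\sqrt d)$. This becomes $1+O(\log d/\sqrt d)$ if her balance constraint is imposed on every cut.

Second, we prove our main result, a lower bound of $1+\Omega(d^{-1/2+1/(4k)})$ on the gap of every fixed level $k$. This is tight for $k=1$. On the graphs that motivated [New04], with $d=2^{\sqrt{\log n}}$, it shows that no fixed level is as good as her relaxation. It also gives explicit examples. On the $n$-vertex Paley tournament, the relaxations exceed half of the edges by the following amounts.

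| Relaxation | Value minus half of the edges |
|---|---|
| Level 1 | $\Theta(n^{7/4})$ |
| Level $k$, fixed | between $\Omega(n^{3/2+1/(4k)})$ and $O(n^{3/2+1/(2k)})$ |
| Newman's relaxation | $O(n^{3/2}\log n)$ |

The lower bound follows from a deterministic criterion for feasibility at level $k$. The main idea is to perturb a uniformly random ordering by signed terms, in which the vertices of a tree are placed infinitesimally close together. These terms can be large. After a change of basis, however, all of the large terms cancel exactly.

## 2 Relating Comparisons and Orderings

Let $G=(V,A)$ be a directed graph without loops on $V=[n]$. As in [New04], $P(G)$ is the maximum number of forward edges. For the value $Q(G)$ of any program, we define its *advantage* by
$$\operatorname{adv}(Q)=\frac{2Q(G)}{|A|}-1.$$
The gap of $Q$ on $G$ is then $(1+\operatorname{adv}(Q))/(1+\operatorname{adv}(P))$. For matrices, $\|\cdot\|$ is the spectral norm and $J$ is the all-ones matrix.

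### 2.1 Two Kinds of Relaxation

We write Newman's relaxation in terms of the increments $u_i^h=(v_i^h-v_i^{h-1})/2$ of her cut vectors, scaled so that a forward edge has value 1. Here $v_0$ is a unit vector, and $u_i^h$ represents the event that vertex $i$ has position $h$.
$$
\begin{aligned}
\max\ &\sum_{ij\in A}\sum_{h<\ell}u_i^h\cdot u_j^\ell\\
&u_i^h\cdot u_j^\ell\ge0,\qquad u_i^h\cdot u_i^\ell=0\quad(h\ne\ell),\qquad \sum_hu_i^h=v_0,\\
&\sum_i\sum_{h\le n/2}u_i^h=\lfloor n/2\rfloor v_0.
\end{aligned}
$$
Its value is $P_R(G)$. Balancing every cut amounts to requiring $\sum_i u_i^h=v_0$ for all $h$. We denote the resulting value by $P_R^+(G)$, so $P\le P_R^+\le P_R$.

For the second kind of relaxation, let $y_{ij}=1$ if $i$ precedes $j$, with $y_{ji}=-y_{ij}$ and $y_{ii}=0$. Every ordering satisfies $y_{ij}^2=1$ for $i\ne j$, and for all vertices $a,b,c$,
$$y_{ab}y_{ac}+y_{ba}y_{bc}+y_{ca}y_{cb}=1-\mathbf 1[a=b=c].\tag{1}$$

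**Definition 1.** *A level-$k$ solution is a linear functional $\tilde E$, defined on the functions of an ordering that are polynomials of degree at most $2k$ in $y$, such that $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $\deg f\le k$. We let $L_k(G)$ be the maximum of $\sum_{ij\in A}(1+\tilde Ey_{ij})/2$ over these solutions.*

This is exactly the degree-$2k$ sum-of-squares relaxation of (1) and $y_{ij}^2=1$, as the following standard argument shows (cf. [VG87]). Repeatedly eliminate squares, and products $y_{ac}y_{bc}$ with $a<b<c$. This never raises the degree. It leaves a combination of the $n!$ monomials in which each vertex is the larger index of at most one factor. These monomials span all functions of an ordering, so they are independent. Hence every identity of degree $2k$ is derivable in degree $2k$.

Moreover, the slack $(1+y_{ab}+y_{bc}+y_{ca})/2$ of a 3-cycle inequality equals its own square. Thus a level-$k$ solution also satisfies the degree-$2k$ Lasserre constraints for the standard linear program.

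### 2.2 Spectral Certificates

In this subsection, $2\le d\le n$, $p=d/n$, $\sigma\ge1$, and $N$ is a 0/1 matrix such that
$$\text{every row sum of }N\text{ is at most }2d,\qquad \|N-pJ\|\le\sigma.\tag{2}$$
Put $W=N-N^T$, so that $\|W\|\le2\sigma$.

For a solution of Newman's relaxation, let $Y_{ij}=\sum_{h,\ell}\operatorname{sgn}(\ell-h)\,u_i^h\cdot u_j^\ell$. Then $|Y_{ij}|\le1$, and edge $ij$ has value at most $(1+Y_{ij})/2$. Our first lemma uses the usual dyadic decomposition of a triangular matrix.

**Lemma 1.** *The sum $\sum_{i,j} N_{ij}Y_{ij}$ is at most $\sigma n\lceil\log_2n\rceil$ for solutions of $P_R$, and at most $\sigma n(\lceil\log_2d\rceil+3)$ for solutions of $P_R^+$.*

*Proof.* For an interval $I$ of positions, put $u_i(I)=\sum_{h\in I}u_i^h$. Halve $[n]$ recursively, as evenly as possible. The pairs of positions separated when an interval is split into $I'$ and $I''$ contribute
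$$\sum_{i,j}W_{ij}\,u_i(I')\cdot u_j(I'')\le\sigma\sum_i\big(|u_i(I')|^2+|u_i(I'')|^2\big).$$
By orthogonality, each round of halving contributes at most $\sigma n$. This proves the first bound.

For the second, stop after $\lceil\log_2d\rceil$ rounds, when all intervals have size at most $2n/d$. By nonnegativity, the remaining pairs contribute at most
$$\sum_I\sum_{i,j}N_{ij}\,u_i(I)\cdot u_j(I)\le\sigma n+p\sum_I|I|^2\le\sigma n+2n.\qquad\square$$

**Lemma 2.** *Every level-1 solution satisfies $\sum_{i,j} N_{ij}\tilde Ey_{ij}\le n\sqrt{\sigma^2+6d\sigma}$.*

*Proof.* Let $M=N-pJ$, $\delta_i=\sum_jM_{ij}$ and $\phi_i(j)=\sum_\ell M_{i\ell}y_{j\ell}$. By (2),
$$|\delta_i|\le d,\qquad\sum_i\delta_i^2\le\sigma^2n,\qquad\sum_{i,j}|M_{ij}|\le3dn,\qquad\sum_{i,j}\tilde E\phi_i(j)^2\le\sigma^2n^2.$$
The last inequality holds because $\sigma^2\mathrm{Id}-M^TM$ is positive semidefinite.

Set $a=i$ in (1), multiply by $M_{ib}M_{ic}$, and sum over $b,c$. Separately, multiply (1) by $M_{ia}M_{ib}M_{ic}$ and sum over $a,b,c$. We obtain
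$$\phi_i(i)^2+2\sum_jM_{ij}y_{ji}\phi_i(j)=\delta_i^2-M_{ii}^2,\tag{3}$$
$$3\sum_jM_{ij}\phi_i(j)^2=\delta_i^3-\sum_jM_{ij}^3.\tag{4}$$
We have $|M_{ij}|\le M_{ij}+2p$ and $-\sum_jM_{ij}^3\le np^3\le d$. Thus (4) gives
$$\sum_{i,j}|M_{ij}|\,\tilde E\phi_i(j)^2\le\frac{d\sigma^2n+dn}{3}+2d\sigma^2n\le3d\sigma^2n.$$
Since $|\tilde E[y_{ji}\phi_i(j)]|\le(\tilde E\phi_i(j)^2)^{1/2}$, equation (3) and Cauchy–Schwarz yield
$$\sum_i\tilde E\phi_i(i)^2\le\sigma^2n+2\sqrt{3dn\cdot3d\sigma^2n}=(\sigma^2+6d\sigma)n.$$
Finally, $\sum_{i,j}N_{ij}y_{ij}=\sum_i\phi_i(i)$, and we apply Cauchy–Schwarz once more. $\square$

The next proof adapts the classical trace argument for triangular truncation in Schatten norms [GK70]. Its reflection step is a chessboard estimate, as in [FILS78].

**Lemma 3.** *Every level-$k$ solution satisfies $\sum_{i,j} N_{ij}\tilde Ey_{ij}\le3k\sigma n^{1+1/(2k)}$.*

*Proof.* The left side equals $\frac12\sum W_{ij}\tilde Ey_{ij}$. By scaling, it suffices to prove $\sum W_{ij}\tilde Ey_{ij}\le3kn^{1+1/(2k)}$ for skew-symmetric $W$ of norm 1.

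Let $Z$ be the symmetric matrix with entries $W_{ij}y_{ij}$. For every ordering, $Z+W$ is strictly triangular with respect to that ordering. Hence
$$\operatorname{tr}(Z+W)^{2k}=0.\tag{5}$$
Put $t_0=n$. For $1\le j\le2k$, let $t_j$ be the maximum of $|\tilde E\operatorname{tr}(ZB_1ZB_2\cdots ZB_j)|$ over real matrices $B_i$ of norm at most 1.

On matrices $U$ whose entries have degree at most $k$, the quantity $(\tilde E\operatorname{tr}UU^T)^{1/2}$ is a Euclidean seminorm. Multiplication by a constant matrix of norm at most 1 does not increase it. So for two such constant matrices $B,B'$,
$$|\tilde E\operatorname{tr}(UBU'B')|^2\le\tilde E\operatorname{tr}(UU^T)\cdot\tilde E\operatorname{tr}(U'U'^T).\tag{6}$$
This gives $t_{a+b}^2\le t_{2a}t_{2b}$ for $0\le a,b\le k$. Since $t_2>0$, the even terms are positive and log-convex. Each odd term is at most the geometric mean of its neighbors. Writing $t_{2k}=nz^{2k}$ with $z>0$, we conclude that $t_j\le nz^j$ for all $j\le2k$.

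We claim that $t_{2k}=\tilde E\operatorname{tr}Z^{2k}$. Take a maximizing word, rotated so that $B_1=\dots=B_\ell=\mathrm{Id}$ for some $\ell\ge0$. Let $U=ZB_1\cdots B_{k-1}Z$. By (6), the word $UU^T$ is also maximizing. If $\ell\ge k-1$, this word is $Z^{2k}$. Otherwise it has a cyclic run of at least $2\ell+1$ identity matrices, and we repeat the argument. This proves the claim.

Expanding (5) now gives $z^{2k}\le(z+1)^{2k}-z^{2k}$, so $z\le2k/\ln2\le3k$.

Let $e$ be the all-ones vector divided by $\sqrt n$, and let $m_j=\tilde E[e^TZ^je]$. Then $m_0=1$ and $m_{a+b}^2\le m_{2a}m_{2b}$, which imply $m_1^{2k}\le m_{2k}$. Also $m_{2k}=\tilde E|Z^ke|^2\le\tilde E\operatorname{tr}Z^{2k}=nz^{2k}$. Therefore
$$\sum_{i,j} W_{ij}\tilde Ey_{ij}=nm_1\le3kn^{1+1/(2k)}.\qquad\square$$

## 3 Spectra of Random Graphs

Let $\vec G_p$ be the random graph that contains each directed edge independently with probability $p=d/n$. For a prime $n\equiv3\pmod4$, the Paley tournament has an edge $ij$ when $j-i$ is a nonzero square modulo $n$.

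We use the following case of a theorem of Le, Levina and Vershynin.

**Theorem 2.1 [LLV17].** *Consider an undirected graph on $\nu$ vertices with independent edges of probabilities $p_{ij}$, and let $D=\nu\max p_{ij}$. With probability at least $1-1/\nu$, the following holds. If we delete the edges incident to any set of at most $10\nu/D$ vertices, and the remaining maximum degree is $D'$, then the new adjacency matrix is within $O(\sqrt D+\sqrt{D'})$ of $(p_{ij})$ in spectral norm.*

**Lemma 4.** *There is an absolute constant $c_1\ge1$ with the following property. If $d\to\infty$ and $d\le n/2$, then with high probability $\vec G_p$ has $|A|=(1+o(1))nd$, and we can delete at most $n$ edges so that the remaining adjacency matrix $N$ satisfies (2) with $\sigma=c_1\sqrt d$, and*
$$\sum_{ij\in A}W_{ij}\ge nd/3.\tag{7}$$
*The same conclusions hold for large Paley tournaments, with $d=n/2$.*

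*Proof.* View the graph as a bipartite graph between $n$ tails and $n$ heads. Delete the edges at all vertices of this bipartite graph that have degree above $2d$. By the Chernoff bound, the expected numbers of these vertices and edges are $ne^{-\Omega(d)}$ and $nde^{-\Omega(d)}$. By Markov's inequality, with high probability they are at most $n/d$ and $n$. The quoted theorem, with $\nu=2n$ and $D=2d$, gives $\|N-p(J-\mathrm{Id})\|=O(\sqrt d)$. This proves (2).

The number of edges is binomial with mean $(n-1)d$. The number of pairs joined in exactly one direction is binomial with mean at least $(n-1)d/2$. Both are concentrated. Each such pair contributes 1 to (7) unless its edge was deleted, and all other pairs contribute 0. This proves (7).

For the Paley tournament, delete nothing. Here $N=(J-\mathrm{Id}+W)/2$ and $WW^T=n\,\mathrm{Id}-J$, so $\|N-J/2\|\le(1+\sqrt n)/2$. The sum in (7) is $|A|=(n-1)d$. $\square$

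## 4 A Signed Distribution on Orderings

We now state and prove our main theorem.

**Theorem 1.** *There are absolute constants $c,c'>0$ such that the following holds. If $d\to\infty$ and $d\le n/2$, then with high probability $\vec G_p$ satisfies:*

*(a) $\operatorname{adv}(L_k)\ge(2k)^{-c}\,d^{-1/2+1/(4k)}$ for all $1\le k\le c'\log d/\log\log d$;*

*(b) $\operatorname{adv}(L_1)\le c\,d^{-1/4}$, and $\operatorname{adv}(L_k)\le c\,k\,n^{1/(2k)}d^{-1/2}$ for all $k\ge1$;*

*(c) $\operatorname{adv}(P_R)\le c\log n/\sqrt d$, and $0\le\operatorname{adv}(P)\le\operatorname{adv}(P_R^+)\le c\log d/\sqrt d$.*

*In particular, $L_1/P=1+\Theta(d^{-1/4})$, and $L_k>P_R^+$ for every $k$ in (a). All of these statements also hold for large Paley tournaments, with $d=n/2$.*

The lower bound (a) comes from a statement that involves no randomness.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all $n$ and $k\ge1$. Let $X$ be a real skew-symmetric $n\times n$ matrix with $|X_{ij}|\le\mu$ and $\|X\|\le\lambda$, where $\lambda\ge1$. If*
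$$\mu\lambda^{2k-1}\le(2k)^{-c_0k},$$
*then there is a level-$k$ solution with $\tilde Ey_{ij}=X_{ij}$ for all $i,j$.*

### 4.1 Functions of Positions

Give the vertices distinct positions $x_i\in(0,1)$, and put $y_{ij}=\operatorname{sgn}(x_j-x_i)$. Let $\mathcal F_m$ consist of the functions of $x$ that are polynomials of total degree at most $m$ in the $x_i$ and $y_{ij}$. We set $\mathcal F_m=\{0\}$ for $m<0$. Let $E_v$ denote integration over $x_v$, let $E_C=\prod_{v\in C}E_v$, and let $E=E_V$.

For $U\subseteq V\setminus\{v\}$, integration by parts gives
$$E_v\Big[x_v^m\prod_{j\in U}y_{vj}\Big]=\frac1{m+1}\Big((-1)^{|U|}+2\sum_{j\in U}x_j^{m+1}\prod_{\ell\in U\setminus\{j\}}y_{j\ell}\Big).$$
Thus $E_v$ does not raise the degree.

We use the Efron–Stein decomposition, which was applied to ordering problems in [MMZ15]. Let $\mathcal H_S$ consist of the functions in $\mathcal F_k$ that depend only on $x_S$ and are annihilated by every $E_v$ with $v\in S$. Expanding $\prod_v(E_v+(1-E_v))$ gives the orthogonal decomposition
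$$\mathcal F_k=\bigoplus_{|S|\le2k}\mathcal H_S.$$
Larger sets do not occur, because a monomial of degree $k$ involves at most $2k$ vertices.

**Lemma 5.** *Every $u\in\mathcal H_S$ satisfies $\|u\|_\infty\le(2k)^{O(k)}\|u\|_2$.*

*Proof.* Let $r=|S|\le2k$. Each ordering of $S$ determines a simplex of volume $1/r!$, on which $u$ is a polynomial in $x_S$ of degree at most $k$. One of these polynomials attains absolute value $\|u\|_\infty$ at a point $z$ of its closed simplex.

Parametrize any segment from $z$ within this simplex by $[0,1]$. Markov's polynomial inequality bounds the derivative along it by $2k^2\|u\|_\infty$. So $|u|\ge\|u\|_\infty/2$ on the copy of the simplex shrunk towards $z$ by the factor $1/(4k^2)$. This copy has volume $(4k^2)^{-r}/r!$. $\square$

### 4.2 Collapsing Trees

Let $\tau$ be a tree in the complete graph on $V$, with $|\tau|\ge1$ edges, and let $v\in V(\tau)$. Give its edges independent uniform signs $s_{ij}=-s_{ji}$. Independently, choose a uniform bijection $\omega$ from its edges to $\{1,\dots,|\tau|\}$. For small $\eta>0$, obtain $x^\eta$ from $x$ by moving the vertices of $\tau$ other than $v$ so that
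$$x_j^\eta-x_i^\eta=s_{ij}\,\eta^{\omega(ij)}\qquad\text{for every edge }ij\text{ of }\tau.$$
Define
$$\partial_{\tau,v}f=\mathbb E_{s,\omega}\Big[\prod_{ij\in\tau}(X_{ij}s_{ij})\cdot\lim_{\eta\downarrow0}f(x^\eta)\Big].$$
The product $X_{ij}s_{ij}$ does not depend on the orientation of the edge.

The limit is a substitution. For $i\in V(\tau)$ and $\ell\notin V(\tau)$, it replaces $x_i$ by $x_v$ and $y_{i\ell}$ by $y_{v\ell}$. For distinct $i,j\in V(\tau)$, it replaces $y_{ij}$ by the sign of the longest step on the path from $i$ to $j$. Changing $v$ only renames the remaining variable. We record two consequences.

First, a monomial survives the average over signs only if it supplies the sign of every edge. Hence
$$\partial_{\tau,v}\mathcal F_m\subseteq\mathcal F_{m-|\tau|}.\tag{8}$$
Second, collapses and integrations on disjoint vertex sets commute. For two collapses this follows from the substitution rule, and for a collapse and an integration it follows from bounded convergence. Each of these operators treats functions of the other vertices as constants.

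**Lemma 6.** *(a) Suppose $V(\tau)$ is partitioned into nonempty sets $C_1,C_2$, where $f$ does not depend on $x_{C_2}$ and $g$ does not depend on $x_{C_1}$. Then $\partial_{\tau,v}(fg)=0$. In particular, $\partial_{\tau,v}f=0$ if $f$ does not depend on the position of some vertex of $\tau$.*

*(b) Suppose $\tau$ is the union of trees $\tau_1,\tau_2$ that share only $v$. If $f$ does not depend on the vertices of $\tau_2-v$, and $g$ does not depend on those of $\tau_1-v$, then*
$$\partial_{\tau,v}(fg)=(\partial_{\tau_1,v}f)(\partial_{\tau_2,v}g).$$
*Here a one-vertex tree acts as the identity.*

*Proof.* (a) Fix $\omega$, and let $e$ be the shortest edge between $C_1$ and $C_2$. A path that contains $e$ and has both ends in the same part must contain a second, longer edge between the parts. So the sign of $e$ affects neither the order within $C_1$ nor the order within $C_2$. It therefore affects neither limit, and averaging over it gives zero. For the last assertion, take $g=1$ and let $C_2$ be the vertex in question.

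(b) The limit of $f$ depends only on the signs and relative lengths in $\tau_1$, and that of $g$ only on those in $\tau_2$. These two collections of random choices are independent. $\square$

Part (a) is a version of Ree's theorem that Lie elements are orthogonal to shuffles [Ree58].

We attach two operators to each tree:
$$\Lambda_\tau=E_v\partial_{\tau,v},\qquad K_\tau=\Lambda_\tau+\sum_{v\in V(\tau)}(\partial_{\tau,v}-\Lambda_\tau).$$
The first does not depend on the choice of $v$. The second is chosen so that
$$E_{V(\tau)}K_\tau=\Lambda_\tau,\qquad E_{V(\tau)\setminus\{v\}}K_\tau=\partial_{\tau,v}\quad\text{for every }v\in V(\tau).\tag{9}$$
A *forest* $F$ is a possibly empty collection of vertex-disjoint trees, each with at least one edge. Let $\Lambda_F$ and $K_F$ be the products of the corresponding operators over its trees. Summing over all forests, define
$$\Lambda=\sum_F\Lambda_F,\qquad K=\sum_FK_F,\qquad \tilde Ef=E[\Lambda f].$$

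The functional $\tilde E$ is defined on functions, so it respects every identity that holds for orderings. By (8) and Lemma 6(a), $\tilde E1=1$ and $\tilde Ey_{ij}=X_{ij}$. It remains to show that $\tilde E$ is nonnegative on squares.

By (8), $K-1$ lowers the degree. Thus $K$ is invertible on $\mathcal F_k$, with $K^{-1}=\sum_{j=0}^k(1-K)^j$. By Lemma 6(a), both $K$ and $K^{-1}$ map functions of $x_S$ to functions of $x_S$. We study the form
$$B(u,w)=\tilde E\big[(K^{-1}u)(K^{-1}w)\big].$$

### 4.3 Cancellation

Fix $u\in\mathcal H_S$ and $w\in\mathcal H_T$. By Lemma 6(a), $B(u,w)$ is a polynomial in the entries of $X$ indexed by $S\cup T$. By (8), its degree is at most $2k$. Its constant term is $E[uw]$.

Each monomial $X^H$ corresponds to a multigraph $H$ on the vertex set $S\cup T$. We call the vertices of $S\cap T$ *roots*, those of $S\setminus T$ *left*, and those of $T\setminus S$ *right*. An edge between a left and a right vertex is *crossing*.

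**Lemma 7.** *The coefficient of $X^H$ in $B(u,w)$ is zero if $H$ has a connected component $C$ with either*

*(i) no root, or*

*(ii) exactly one root, at least two vertices, and no crossing edge.*

*Proof.* Set to zero all entries of $X$ that do not correspond to edges of $H$. This leaves the coefficient unchanged. We show that $B(u,w)$ now vanishes identically.

Only forests in $H$ contribute. So we have commuting factorizations $K=K^CK'$ and $\Lambda=\Lambda^C\Lambda'$, where the first factors sum over forests inside $C$ and the second over forests outside $C$.

Put $f=K^{-1}u$ and $g=K^{-1}w$. Then $K^Cf=(K')^{-1}u$, and $K'$ commutes with $E_i$ for $i\in C$. The same applies to $g$, so
$$E_iK^Cf=0\quad(i\in C\cap S),\qquad E_iK^Cg=0\quad(i\in C\cap T).\tag{10}$$
Since $B(u,w)=E[\Lambda'E_C\Lambda^C(fg)]$, it suffices to prove that $E_C\Lambda^C(fg)=0$.

In case (i), the sets $C\cap S$ and $C\cap T$ partition $C$. By Lemma 6(a), a tree that meets both annihilates $fg$. Each remaining forest is the union of a forest in $C\cap S$ and a forest in $C\cap T$. Therefore, by (9),
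$$E_C\Lambda^C(fg)=(E_C\Lambda^Cf)(E_C\Lambda^Cg)=(E_CK^Cf)(E_CK^Cg).$$
As $C$ is nonempty, one factor is zero by (10).

In case (ii), let $v$ be the root. For a forest $F$ in $C$, define $D_F$ like $\Lambda_F$, except that the tree $\tau$ containing $v$, if there is one, contributes $\partial_{\tau,v}$. By the definition of $\Lambda_\tau$ and by (9),
$$E_C\Lambda_F=E_CD_F,\qquad E_{C\setminus\{v\}}D_F=E_{C\setminus\{v\}}K_F.$$
There is no crossing edge, so the forests $F$ in $C$ correspond bijectively to pairs of forests $F_1$ in $C\cap S$ and $F_2$ in $C\cap T$. Lemma 6(b) gives $D_F(fg)=(D_{F_1}f)(D_{F_2}g)$. These two factors share no variable in $C\setminus\{v\}$. Summing and integrating, we obtain
$$E_C\Lambda^C(fg)=E_v\big[(E_{C\setminus\{v\}}K^Cf)(E_{C\setminus\{v\}}K^Cg)\big].$$
As $C\setminus\{v\}$ is nonempty, one factor is again zero by (10). $\square$

We next bound the terms that remain. A *surviving pattern* is a multigraph $H$ on disjoint sets $V_0,V_1,V_2$ of root, left and right vertices that has at least one edge and no component as in Lemma 7. We fix an orientation of its edges.

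Given a map $\rho:V_0\to V$, let $Q_{H,\rho}$ be the matrix with rows indexed by maps $a:V_1\to V$, columns indexed by maps $b:V_2\to V$, and entries
$$Q_{H,\rho}(a,b)=\prod_{ij\in H}X_{\psi(i)\psi(j)},\qquad\psi=\rho\cup a\cup b.$$

**Lemma 8.** *If $H$ is a surviving pattern with $m$ edges and $\mu\le1\le\lambda$, then $|V_1|+|V_2|\le m$ and $\|Q_{H,\rho}\|\le\mu\lambda^{m-1}$.*

*Proof.* Every component has a root. So $H$ has a spanning acyclic subgraph with exactly one root in each of its components. This subgraph has $q=|V_1|+|V_2|$ edges, and thus $q\le m$. We will use that every row of $X$ has Euclidean norm at most $\lambda$.

Suppose $m>q$. Bound the factors outside the subgraph by $\mu$, and sum the squares of the entries from the leaves towards the roots. The Frobenius norm is then at most $\mu^{m-q}\lambda^q\le\mu\lambda^{m-1}$.

Suppose $m=q$. Then $H$ is acyclic with one root in each component. It has an edge, so it has a crossing edge. Choosing one nearest to a root, we find a path $z_0,z_1,\dots,z_{t+1}$ with $t\ge1$ such that, up to symmetry, $z_0$ is a root, $z_1,\dots,z_t$ are left, and $z_{t+1}$ is right.

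The matrix $Q$ of this path alone satisfies $Q^TQ=X^T\Delta X$ for a diagonal matrix $\Delta$. Here $\Delta_{jj}$ is the sum, over walks of length $t$ from $\rho(z_0)$ to $j$, of the product of the squared entries of $X$. Bounding the last step by $\mu^2$ gives $\Delta_{jj}\le\mu^2\lambda^{2t-2}$. Hence $\|Q\|\le\mu\lambda^t$.

We recover $H$ from this path and the other roots by attaching $m-t-1$ leaves, one at a time. It suffices to show that each multiplies the norm by at most $\lambda$. By transposition, assume the new leaf is right. Let $z$ be its neighbor, and let $Q$ and $\hat Q$ be the old and new matrices.

If $z$ is right or a root, then $\hat Q\hat Q^T=Q\Delta'Q^T$ for a diagonal matrix $\Delta'$ with entries in $[0,\lambda^2]$. If $z$ is left, then $\hat Q\hat Q^T$ is the entrywise product $(QQ^T)\circ\Gamma$, where $\Gamma(a,a')$ is the inner product of rows $a(z)$ and $a'(z)$ of $X$. Since $\Gamma$ is positive semidefinite, the Schur product theorem gives
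$$(QQ^T)\circ\Gamma\preceq\|Q\|^2\,\mathrm{Id}\circ\Gamma\preceq\lambda^2\|Q\|^2\,\mathrm{Id}.$$
In both cases $\|\hat Q\|\le\lambda\|Q\|$. $\square$

**Proof of Theorem 2.** The hypothesis implies $\mu\le1$. Write an arbitrary function in $\mathcal F_k$ as $K^{-1}u$, with $u=\sum_Su_S$ and $u_S\in\mathcal H_S$. Then
$$\tilde E(K^{-1}u)^2=\sum_{S,T}B(u_S,u_T).$$
The terms of degree zero in $X$ sum to $\|u\|_2^2$. We show that the other terms total at most this much in absolute value.

Fix the sizes of $S\cap T$, $S\setminus T$ and $T\setminus S$. List each set in increasing order, and so identify the three sets with fixed sets $V_0,V_1,V_2$. Our construction commutes with relabeling the vertices. The coefficient of a pattern $H$ is therefore a bilinear form $\beta_H$ on $\mathcal H_{V_0\cup V_1}\times\mathcal H_{V_0\cup V_2}$ that does not depend on the labels, on $n$, or on $X$.

We first bound the $L^2$ operator norms of these forms. Expand $\Lambda$ and both copies of $K^{-1}$. Each nonzero term is specified by one forest and two sequences of nonempty forests, with at most $2k$ edges in total, on at most $4k$ vertices. There are $(2k)^{O(k)}$ such choices.

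Once its factors $X_{ij}$ are removed, a collapse does not increase the supremum norm, and neither does an integration. Each $K_\tau$ is a signed sum of $2|\tau|+1\le3^{|\tau|}$ operators of the form $\partial_{\tau,v}$ or $\Lambda_\tau$. So each term has coefficient at most $3^{2k}\|u_S\|_\infty\|u_T\|_\infty$ in absolute value. By Lemma 5,
$$\sum_H\|\beta_H\|\le(2k)^{O(k)}.\tag{11}$$

By Lemma 7, we need only consider surviving patterns. Fix such a pattern $H$ and the set $R=S\cap T$, listed by $\rho$. Their contribution is
$$\sum_{a,b}Q_{H,\rho}(a,b)\,\beta_H(u_{R\cup a},u_{R\cup b}),\tag{12}$$
where $a$ and $b$ range over increasing lists that are disjoint from $R$ and from each other.

Restricting the rows and columns to increasing lists disjoint from $R$ does not increase the norm of $Q_{H,\rho}$. To impose $a\cap b=\emptyset$, color the vertices red or blue independently and uniformly. Keep only the all-red rows and the all-blue columns, and set the rest to zero. The expectation of this matrix is the required matrix times $2^{-|V_1|-|V_2|}\ge4^{-k}$.

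By Lemma 8, the required matrix thus has norm at most $4^k\mu\lambda^{2k-1}$. Norms multiply under tensor products, so (12) has absolute value at most
$$4^k\mu\lambda^{2k-1}\,\|\beta_H\|\sum_{S\supseteq R}\|u_S\|_2^2.$$
Each $S$ has at most $4^k$ subsets $R$, and there are at most $(2k+1)^3$ choices of the three sizes. Using (11), we obtain an absolute constant $c_0$ such that
$$\tilde E(K^{-1}u)^2\ge\big(1-(2k)^{c_0k}\mu\lambda^{2k-1}\big)\|u\|_2^2\ge0.$$
Restricted to polynomials in $y$, the functional $\tilde E$ is the required solution. $\square$

**Proof of Theorem 1.** Take $N$, $W$ and $\sigma=c_1\sqrt d$ from Lemma 4. The deleted edges contribute at most $n/|A|=O(1/d)$ to any advantage. So (b) follows from Lemmas 2 and 3, and (c) follows from Lemma 1.

For (a), set
$$\lambda=(2k)^{-c_0/2}(2\sigma)^{1/(2k)},\qquad\mu=\frac{\lambda}{2\sigma},\qquad X=\mu W.$$
Then $|X_{ij}|\le\mu$, $\|X\|\le\lambda$ and $\mu\lambda^{2k-1}=(2k)^{-c_0k}$. For $k$ in the stated range and $d$ large,
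$$2k\le\log d,\qquad d^{1/(4k)}\ge(\log d)^{1/(4c')}.\tag{13}$$
So $\lambda\ge1$ if $c'$ is small enough, and Theorem 2 applies. By (7),
$$\operatorname{adv}(L_k)\ge\frac1{|A|}\sum_{ij\in A}X_{ij}\ge\frac\mu4\ge\frac{(2k)^{-c_0/2}}{8c_1}\,d^{-1/2+1/(4k)}.$$
This proves (a) for a suitable $c$ that does not depend on $c'$.

After decreasing $c'$, (13) shows that the bound in (a) exceeds $c\log d/\sqrt d$. Hence $L_k>P_R^+$. Finally, $\operatorname{adv}(L_1)=\Theta(d^{-1/4})$ and $\operatorname{adv}(P)=o(d^{-1/4})$, so $L_1/P=1+\Theta(d^{-1/4})$. $\square$

## 5 Discussion

We have shown that the description of an ordering by cuts gives bounds that no fixed level of the hierarchy on comparisons can reproduce. Lemma 1 refers to intervals of positions at many scales, and these are available directly in Newman's variables. Since her relaxation has polynomial size, our lower bound is not evidence of computational hardness. It shows that, on this random problem, the choice of variables changes the error of the hierarchy by a power of $d$.

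Two questions remain. For $k\ge2$, we have located the additional exponent on Paley tournaments only between $1/(4k)$ and $1/(2k)$. When $d=n^{o(1)}$, Lemma 3 gives nothing at a fixed level, and we do not know whether any fixed level improves on the order $d^{-1/4}$.

We close by comparing our construction with other sum-of-squares lower bounds. Potechin [Pot20] works with the same comparison variables, but studies a single symmetric system, which asserts that an ordering has no first element. Factoring a moment matrix approximately and bounding the remainder by matrices of small graphs is a strategy from the planted clique lower bound [BHK+16]. Kunisky [Kun20] uses sums over forests to extend low-degree solutions on the hypercube. For orderings, the solution must also satisfy equation (1) for every triple of vertices. Collapsing trees preserves these equations automatically, and Lemma 6 supplies the cancellations needed for positivity.
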